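# LONG SYSTEMS OF VARIATIONAL INEQUALITIES AND A DOUBLY EXPONENTIAL LAW FOR PRODUCTS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $c(K,d)$ be the best constant in the inequality $\|x-\Pi x\|^2\le c\,(\|x\|^2-\|\Pi x\|^2)$, where $\Pi$ is a product, of any length, of orthogonal projections onto $K$ subspaces of $\mathbb R^d$. We prove that $c(K,d)$ grows doubly exponentially in $d$ for every fixed $K\ge3$. For fixed $d\ge2$, it lies between constant multiples of $K^{2^{d-2}}$ and $K^{2^{d-1}-1}$. We apply this to cyclic systems of arbitrarily many variational inequalities with inverse-strongly monotone operators, on a closed convex set with interior that is polyhedral or finite-dimensional. When the other steps are small in total, the constant of the tangent hyperplanes determines how far one step can exceed its classical bound. Below this threshold we obtain strong convergence, and above it the solution set can be disconnected.

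*Mathematics Subject Classification:* 47H09, 47J25, 49J40, 46C05.

*Keywords:* Product of projections, averaged mapping, polyhedron, system of variational inequalities, strict pseudo-contraction.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone ($\alpha$-ism), where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
For $\kappa\in[0,1)$, a mapping $S:C\to C$ is a $\kappa$-strict pseudo-contraction if $I-S$ is $\frac{1-\kappa}2$-ism. Its fixed point set is written $F(S)$.

Given $m\ge2$, $\alpha_i$-ism mappings $A_i$ and steps $\lambda_i>0$, consider the problem of finding $x_0,\dots,x_m\in C$ with $x_m=x_0$ and
$$\langle\lambda_iA_ix_{i-1}+x_i-x_{i-1},\,x-x_i\rangle\ge0\qquad(x\in C,\ 1\le i\le m).\tag{1.1}$$
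Put
$$T_i=I-\lambda_iA_i,\qquad\sigma_i=\frac{\lambda_i}{2\alpha_i},\qquad W=P_CT_mP_C\cdots T_2P_C.$$
The points $x_0$ that occur in solutions form the set $\Omega=F(WT_1)$.

For $m=2$, problem (1.1) is the general system of Ceng, Wang and Yao [6], which extends that of Verma [17]. Zhang, Zhao and Dong [20] treated it together with strict pseudo-contractions $S_1,\dots,S_N$ by the scheme
$$x_{n+1}=a_nf(x_n)+b_nx_n+c_n\big(\delta_nI+(1-\delta_n)V_n\big)WT_1x_n,\qquad V_n=\sum_i\eta_i^{(n)}S_i,$$
where $f$ is a contraction. They proved strong convergence under suitable control conditions when $\sigma_1,\sigma_2<1$.

The restriction $\sigma_i<1$ makes every factor nonexpansive, but it ignores the dissipation supplied by the projections. Say that $W$ has *index at most $E$* if
$$\|(I-W)p-(I-W)p'\|^2\le E\big(\|p-p'\|^2-\|Wp-Wp'\|^2\big)\qquad(p,p'\in H).\tag{1.2}$$
This means that $W$ is $E/(1+E)$-averaged. Such a mapping can compensate for an expansive factor [1, 5], and in our setting it permits $1-1/\sigma_1\le1/E$. If $\sigma_2,\dots,\sigma_m<1$, the composition rule [7] gives
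$$E=m+s,\qquad s=\sum_{i=2}^m\frac{\sigma_i}{1-\sigma_i}.\tag{1.3}$$
This gain disappears as $m\to\infty$, even if $s$ stays bounded. We ask how much of it survives, given that all the projections are onto the same set.

Let $E(C)\in[0,\infty]$ be the least common bound for the indices of all mappings
$$P_C(\cdot+b_m)\circ\cdots\circ P_C(\cdot+b_1)\qquad(m\ge1,\ b_i\in H).\tag{1.4}$$
For a family $\mathcal L$ of closed linear subspaces, let $e(\mathcal L)$ be the least $E$ such that
$$\|x-\Pi x\|^2\le E(\|x\|^2-\|\Pi x\|^2)\tag{1.5}$$
for all $x$ and all finite products $\Pi$ of projections onto members of $\mathcal L$, with repetitions allowed. Let $c(K,d)$ be the supremum of $e(\mathcal L)$ over families of at most $K$ subspaces of $\mathbb R^d$. Let $c_h(K,d)$ be the same supremum over families of hyperplanes.

Inequality (1.5) is condition (K) of Dye, Khamsi and Reich [9]. Kirchheim, Kopecká and Müller [10, 11] proved that $c(K,d)<\infty$, using a Whitney-type extension theorem. For two subspaces there is a bound independent of $d$ [13]. Building on Paszkiewicz [14], Kopecká and Müller [12] showed that no such bound exists for three. Exact constants for a product of two projections are studied in [2, 16]. To our knowledge, the order of growth of $c(K,d)$ was not known.

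Our main result, Theorem 3.1, shows that
$$\log\log c(K,d)=\Theta(d)\qquad\text{as }d\to\infty,\text{ for each fixed }K\ge3.$$
For fixed $d$ it determines the exponent of $K$ within a factor of two. The exact exponent remains open for $d\ge3$. For polyhedral or finite-dimensional sets with interior, we then identify $E(C)$ with the constant of the tangent hyperplanes and apply the result to (1.1).

The lower bounds reproduce Fourier–Motzkin elimination by means of orthogonal projections. They borrow the doubling device of Davenport and Heintz [8] from quantifier elimination. The idea of extracting nested subspaces from a hierarchy of small angles appears in [12, 14]. The upper bound combines principal angles with loop erasure.

## 2. Preliminaries

Let $\mathcal N(C)$ be the set of unit vectors $a$ such that the normal cone of $C$ at some $z\in C$ equals $\mathbb R_+a$. The half-space $\{x:\langle a,x-z\rangle\le0\}$ is then called *tangent* to $C$.

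**Lemma 2.1** ([3]).

(i) *For closed subspaces $L,L'$, we have $(P_LP_{L'})^n\to P_{L\cap L'}$ pointwise.*

(ii) *If closed convex sets $C_n$ decrease to $C$, then $P_{C_n}\to P_C$ pointwise.*

(iii) *An $\ell$-Lipschitz gradient of a convex function on $H$ is $\ell^{-1}$-ism.*

(iv) *The zero set of an ism mapping $A$ on a closed convex set is closed and convex. If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $Ax=0$.*

**Lemma 2.2** ([15, Theorem 18.8]). *A closed convex subset of $\mathbb R^d$ with nonempty interior is the intersection of its tangent half-spaces.*

By the Lindelöf property, countably many of these half-spaces suffice.

**Lemma 2.3** ([19]). *If the normal cone of $C$ at $z$ is $\mathbb R_+a$ with $a\ne0$, and $\langle a,v\rangle\ge0$, then $P_C(z+tv)=z+tP_{a^\perp}v+o(t)$ as $t\downarrow0$.*

For a finite family $\mathcal L$ of subspaces of a finite-dimensional vector space, let $e^*(\mathcal L)$ be the supremum of $e(\mathcal L)$ over all inner products. We say that $\mathcal L'$ is *derived* from $\mathcal L$ if it arises by finitely many operations of three kinds: adding intersections, discarding members, and applying one linear surjection to all members.

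**Lemma 2.4.**

(i) *Adding finite intersections to a family does not change $e$.*

(ii) *The constant $e(\{L_1,\dots,L_K\})$ is lower semicontinuous in $(P_{L_1},\dots,P_{L_K})$.*

(iii) *If $\mathcal L'$ is derived from $\mathcal L$, then $e^*(\mathcal L')\le e^*(\mathcal L)$.*

(iv) *The lines $y=jh$, $j=0,\dots,n$, in the $(h,y)$-plane have $e^*\ge n$.*

**Proof.** Inequality (1.5) is preserved under pointwise limits of $\Pi$. This gives (ii), and with Lemma 2.1(i) it gives (i).

For (iii), it remains to treat a surjection $\pi:V\to V'$. Fix an inner product on $V'$, and identify $V$ with an orthogonal sum $V'\oplus U$ so that $\pi(v,u)=v$. Put $D_t(v,u)=(v,tu)$. Then $e(D_t\mathcal L)\le e^*(\mathcal L)$ for $t>0$.

If $L_1$ is a complement of $L\cap U$ in $L$, then $\pi$ is injective on $L_1$. Hence
$$D_tL=D_tL_1\oplus(L\cap U)\longrightarrow\pi L\oplus(L\cap U)\qquad(t\downarrow0).$$
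The projection onto this limit acts on $V'$ as $P_{\pi L}$. By (ii), $e(\pi\mathcal L)\le e^*(\mathcal L)$.

For (iv), choose the inner product so that the slopes in orthonormal coordinates are $jt$. Project $(1,0)$ onto the lines in order. As $t\downarrow0$, the squared displacement is asymptotic to $n^2t^2$ and the loss of squared norm to $nt^2$. □

For a fixed $\varepsilon>0$ and a subspace $L$, write
$$Q_L=I-P_L,\qquad\delta_L(x)=\|Q_Lx\|+\varepsilon.$$

**Lemma 2.5.** *Let $L,L'$ have dimension $k\ge1$, and put $\gamma=1+\sqrt k$. There are $(k-1)$-dimensional subspaces $Z_1,\dots,Z_k\subset L$ with the following property. For every $v$ we can write $(P_L-P_{L'})v=\sum_iv_i$ with $v_i\perp Z_i$ and*
$$\sum_i\delta_{Z_i}(x)\|v_i\|\le\gamma\big(\delta_L(x)+\delta_{L'}(x)\big)\|v\|\qquad\text{for all }x.$$

**Proof.** The singular value decomposition gives orthonormal bases $(u_i)$ of $L$ and $(u_i')$ of $L'$ with $\langle u_i,u_j'\rangle=0$ for $i\ne j$ and $\langle u_i,u_i'\rangle=\cos\varphi_i$, where $0\le\varphi_i\le\pi/2$. The spaces $X_i=\operatorname{span}\{u_i,u_i'\}$ are mutually orthogonal. Moreover,
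$$R:=P_L-P_{L'}=\sum_iR_i,\qquad R_i=u_i\otimes u_i-u_i'\otimes u_i',\qquad\|R_iv\|=\sin\varphi_i\,\|P_{X_i}v\|.$$
Take $Z_i=\operatorname{span}\{u_j:j\ne i\}$ and $v_i=R_iv\in X_i$. Then $v_i\perp Z_i$ and $\delta_{Z_i}(x)\le\delta_L(x)+\|P_{X_i}x\|$. The sum in question is therefore at most
$$\sqrt k\,\delta_L(x)\|v\|+\sum_i\|R_ix\|\,\|P_{X_i}v\|\le\big(\sqrt k\,\delta_L(x)+\|Rx\|\big)\|v\|.$$
Finally, $\|Rx\|=\|Q_{L'}x-Q_Lx\|\le\delta_L(x)+\delta_{L'}(x)$. □

## 3. Main Results

We begin with the growth of the linear constant.

**Theorem 3.1.** *For all integers $K\ge1$, $d\ge2$ and $r\ge0$:*

(i) $c(K,d)\le10^{5d}(dK)^{2^{d-1}-1}$;

(ii) $c_h(K,d)\ge\lfloor K/2^{d-2}\rfloor^{2^{d-2}}-1$;

(iii) $c_h(4r+3,\,3r+3)\ge2^{2^r}-1$;

(iv) $c(3,\,14r+8)\ge2^{2^r}-1$.

**Proof.** Steps 1–4 prove (i), and Steps 5–7 prove the lower bounds.

**Step 1: Reduction to an estimate for paths.**

An *$\mathcal L$-path* is a finite polygonal path in which each segment carries a label $L\in\mathcal L$ and is orthogonal to $L$. With arclength parameter $t$ and label $L(t)$, its *cost* is
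$$J=\int\delta_{L(t)}(x(t))\,dt.$$
Suppose that $\mathcal L$ consists of at most $K$ subspaces of dimension $k$ in a Euclidean space. We claim that every $\mathcal L$-path from $x$ to $x'$ satisfies
$$\|x'-x\|^2\le B_k(K)\,J,\qquad B_k(K)=4\cdot10^{5k}\big((k+1)K\big)^{2^k-1}.\tag{3.1}$$

This implies (i). Discard $\mathbb R^d$ if it is a member. Enlarge the other members to dimension $k=d-1$ by adding directions orthogonal to $\mathbb R^d$ in a larger space, which does not change orbits in $\mathbb R^d$. An orbit $x_0,\dots,x_n$ of projections defines a path of cost
$$\sum_j\Big(\tfrac12\|x_j-x_{j-1}\|^2+\varepsilon\|x_j-x_{j-1}\|\Big).$$
As $\varepsilon\downarrow0$, this tends to $\frac12(\|x_0\|^2-\|x_n\|^2)$, and (i) follows.

We prove (3.1) by induction on $k$. Let $k=0$ and $x'-x=\ell u$ with $\|u\|=1$. The coordinate $\xi=\langle x(t),u\rangle$ crosses an interval of length $\ell$, so $J\ge\int|\xi|\,|d\xi|\ge\ell^2/4$.

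**Step 2: A local norm.**

Let $k\ge1$. Apply Lemma 2.5 to all ordered pairs of members of $\mathcal L$, including equal pairs. This gives a family $\mathcal Z$ of at most $kK^2$ subspaces of dimension $k-1$, each contained in a member of $\mathcal L$.

Fix a point $z$ and put
$$\rho=\min_{Z\in\mathcal Z}\delta_Z(z),\qquad|v|_z=\min\Big\{\sum_{Z\in\mathcal Z}\delta_Z(z)\|v_Z\|:\ v=\sum_Zv_Z,\ v_Z\perp Z\Big\}.$$
This defines a norm on $\sum_ZZ^\perp$, and $|v|_z\ge\rho\|v\|$.

Let $\|x-z\|\le\rho/2$. Then $\delta_Z(z)\le2\delta_Z(x)$ for all $Z$, so Lemma 2.5 gives
$$|(P_L-P_{L'})v|_z\le2\gamma\big(\delta_L(x)+\delta_{L'}(x)\big)\|v\|\qquad(L,L'\in\mathcal L).\tag{3.2}$$
Choose $Z$ with $\delta_Z(z)=\rho$ and $L'\in\mathcal L$ containing $Z$. If $v\perp L$, then $v=Q_{L'}v+(P_{L'}-P_L)v$. Here $Q_{L'}v\perp Z$ and $\delta_{L'}(x)\le3\rho/2$. Consequently
$$|v|_z\le\big(4\gamma\rho+2\gamma\delta_L(x)\big)\|v\|\qquad(L\in\mathcal L,\ v\perp L).\tag{3.3}$$

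**Step 3: A local estimate.**

Put $M=60\gamma\sqrt K$. We show that an $\mathcal L$-path from $z$ to $z'$ of cost $J\le\rho^2/(4M^2)$ satisfies
$$|z'-z|_z\le M\rho\sqrt J.\tag{3.4}$$

Assume first that the path stays in the closed ball of radius $\rho/2$ about $z$. Let $\Lambda$ be the least number such that every subpath, with displacement $v$ and cost $J'$, satisfies
$$|v|_z\le\Lambda\rho\sqrt{J'},\qquad\text{and hence}\qquad\|v\|\le\Lambda\sqrt{J'}.\tag{3.5}$$
This number is finite, because (3.3) gives $|v|_z\le(4\gamma\rho/\varepsilon+2\gamma)J'$. We shall prove that $\Lambda<M$.

Fix a subpath of cost $J'$ with initial point $x_0$, and cut it into pieces as follows. Given $x_{j-1}$, choose $L_j\in\mathcal L$ minimizing $\delta_L(x_{j-1})$, and call the minimum $s_j$. The $j$th piece has length $s_j/2$, endpoint $x_j$ and cost $J_j$. Since $s_j\ge\varepsilon$, this produces finitely many complete pieces, say $n$, followed by an incomplete remainder.

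On the $j$th piece, $\delta_L\ge s_j/2$ for every $L\in\mathcal L$, and $\delta_{L_j}\le3s_j/2$. Thus $J_j\ge s_j^2/4$, and on this piece
$$\delta_{L_j}\le3\delta_L\quad(L\in\mathcal L),\qquad\delta_{L_j}\le3\sqrt{J_j}.\tag{3.6}$$
By minimality, also $\delta_{L_{j+1}}(x_j)\le3\sqrt{J_j}$.

In the same way, the remainder has length at most $\sqrt{J'}$. By (3.3), its displacement has $|\cdot|_z$-norm at most
$$4\gamma\rho\sqrt{J'}+2\gamma J'.\tag{3.7}$$

If $n\ge1$, write $P_j=P_{L_j}$ and $Q_j=I-P_j$. Summation by parts gives
$$x_n-x_0=\sum_{j=1}^nP_j(x_j-x_{j-1})+Q_nx_n-Q_1x_0+\sum_{j=1}^{n-1}(Q_j-Q_{j+1})x_j.\tag{3.8}$$
On a segment labelled $L$ we have $P_j\dot x=(P_j-P_L)\dot x$. By (3.2) and (3.6), the first sum in (3.8) has $|\cdot|_z$-norm at most $8\gamma J'$.

To treat the last sum, regard $j$ as an edge from $L_j$ to $L_{j+1}$. Append these edges in order, and erase each cycle, including a cycle of length one, as soon as it forms. After every stage the remaining edges form a simple path, so there are at most $K-1$ of them. If edge $j$ is eventually erased, let $j^*\ge j$ be the stage at which this happens.

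The operators $Q_j-Q_{j+1}$ sum to zero around a cycle, and all edges of one erased cycle have the same $j^*$. The erased edges therefore contribute
$$\sum_{j\text{ erased}}(Q_j-Q_{j+1})(x_j-x_{j^*}).$$
Each index $i$ satisfies $j<i\le j^*$ for at most $K-1$ edges $j$, since these edges are all present after stage $i-1$. Apply (3.2) at $x_j$, then (3.5) and the Cauchy–Schwarz inequality. The $|\cdot|_z$-norm of this contribution is at most
$$12\gamma\Lambda\sum_{j\text{ erased}}\sqrt{J_j}\Big(\sum_{j<i\le j^*}J_i\Big)^{1/2}\le12\gamma\Lambda\sqrt K\,J'.\tag{3.9}$$

The surviving edges and the two boundary terms of (3.8) contribute vectors of the form $\pm Q_Lx$ with $\delta_L(x)\le3\sqrt{J'}\le\rho/2$. By (3.6), their Euclidean norms have sum at most
$$6\sqrt{(K-1)J'}+6\sqrt{J'}\le9\sqrt{KJ'}.$$
By (3.3), their $|\cdot|_z$-norms have sum at most $45\gamma\rho\sqrt{KJ'}$.

Add the four estimates and use $\sqrt{J'}\le\rho/(120\gamma\sqrt K)$. The displacement $v$ of the subpath satisfies
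$$|v|_z\le\big(50\gamma\sqrt K+\Lambda/10\big)\rho\sqrt{J'}.$$
The subpath was arbitrary, so $\Lambda\le50\gamma\sqrt K+\Lambda/10$. Hence $\Lambda<M$.

It remains to remove the assumption about the ball. If the path reached the boundary sphere, apply the result to its part up to the first such time. By (3.5), that part would have displacement less than $M\sqrt J\le\rho/2$, a contradiction. This proves (3.4).

**Step 4: Completion of the induction.**

Divide an arbitrary $\mathcal L$-path of cost $J$ into successive blocks. A block starting at $z$ ends when its cost reaches $\rho^2/(4M^2)$, with $\rho$ computed at $z$. Since $\rho\ge\varepsilon$, there are finitely many complete blocks, followed by an incomplete one.

For a complete block from $z$ to $z'$, (3.4) gives $|z'-z|_z\le\rho^2/2$. Take a minimizing decomposition $z'-z=\sum_Zv_Z$ and traverse the vectors $v_Z$ one after another. This is a $\mathcal Z$-path from $z$ to $z'$ of length at most $\rho/2$, so $\delta_Z\le2\delta_Z(z)$ along it. Its cost is at most $\rho^2$, which is $4M^2$ times the cost of the block.

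These paths join to form one $\mathcal Z$-path of cost at most $4M^2J$. By (3.4), the incomplete block has displacement at most $M\sqrt J$. With $B=B_{k-1}(kK^2)\ge1$, the induction hypothesis gives
$$\|x'-x\|\le2M\sqrt{BJ}+M\sqrt J\le3M\sqrt{BJ}.$$
Now $9M^2\le10^5(k+1)K$ and $B=4\cdot10^{5(k-1)}(kK)^{2^k-2}$. This proves (3.1), and hence (i).

**Step 5: Proof of (ii).**

Use coordinates $(h,y_1,\dots,y_n)$. For a nonzero linear form $\ell(y)$ and a finite set $X\subset\mathbb R$, let $[\ell,X]$ denote the pencil of hyperplanes $\ell(y)=\xi h$, $\xi\in X$.

The pencil $[\ell,X+X']$ is derived from the two pencils
$$[y_{n+1},X],\qquad[\ell-y_{n+1},X']$$
in one more dimension: intersect their members in pairs and delete the coordinate $y_{n+1}$. The same new coordinate can be used for any number of pencils simultaneously.

Let $p=2^{d-2}$. Applying this observation $d-2$ times, we derive the planar pencil $[y_1,X_0+\dots+X_{p-1}]$ from $p$ pencils in $\mathbb R^d$ of sizes $|X_0|,\dots,|X_{p-1}|$.

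We may assume $q=\lfloor K/p\rfloor\ge1$. Take $X_i=q^i\{0,\dots,q-1\}$. The sum of these sets is $\{0,\dots,q^p-1\}$, and at most $K$ hyperplanes are used. Lemma 2.4(iii) and (iv) give (ii).

**Step 6: Proof of (iii).**

For coordinates $u,v$, let $\mathcal A_q(u,v)$ be the family of hyperplanes $v=qu+jh$, $j=0,\dots,q-1$. Use the $3r+3$ coordinates $h,u_0,v_0$ and $u_i,w_i,v_i$ for $1\le i\le r$. Start with $\mathcal A_2(u_0,v_0)$, the hyperplane $u_r=0$, and the hyperplanes
$$u_{i-1}=u_i,\qquad v_{i-1}=w_i,\qquad u_{i-1}=w_i,\qquad v_{i-1}=v_i\qquad(1\le i\le r).\tag{3.10}$$
There are $4r+3$ hyperplanes in all.

Suppose that $\mathcal A_q(u_{i-1},v_{i-1})$ has been derived. Intersect each of its members with the first two hyperplanes in (3.10), and separately with the last two. Deleting $u_{i-1}$ and $v_{i-1}$ gives both $\mathcal A_q(u_i,w_i)$ and $\mathcal A_q(w_i,v_i)$.

Intersect the members of these two families in pairs and delete $w_i$. The resulting hyperplanes are
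$$v_i=q^2u_i+(qj+j')h\qquad(0\le j,j'<q),$$
and they form $\mathcal A_{q^2}(u_i,v_i)$. The hyperplanes needed later do not involve the deleted coordinates, so they remain available.

After $r$ rounds we have $\mathcal A_q(u_r,v_r)$ with $q=2^{2^r}$. Intersect with $u_r=0$, delete $u_r$, and apply Lemma 2.4(iii) and (iv).

**Step 7: Proof of (iv).**

By (iii), it suffices to prove that
$$c(3,2D)\ge c_h(K,d),\qquad D=K+d-2,\quad K\ge2.\tag{3.11}$$
In $\mathbb R^D\times\mathbb R^D$, with coordinates $(u,w)$, take the three subspaces
$$\{w=0\},\qquad\{w_i=u_i\text{ for all }i\},\qquad\{w_i=u_{D+1-i}\text{ for all }i\}.$$
Delete $w_D,\dots,w_1$ in this order. Before each deletion, add the intersections of the current image of the first subspace with the current images of the other two. At the end we have, for every $j$, the subspaces
$$\{u_1=\dots=u_j=0\},\qquad\{u_{D-j+1}=\dots=u_D=0\}$$
of $\mathbb R^D$, as well as $\mathbb R^D$ itself. Their intersections include the span of every interval of coordinate vectors.

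Now take hyperplanes $a_1^\perp,\dots,a_K^\perp$ in $\mathbb R^d$. By Lemma 2.4(ii), we may assume that their normals belong to a sequence $(a_j)_{3-d\le j\le D}$ in which any $d$ vectors are independent. For $1\le i\le D$, choose $v_i\ne0$ orthogonal to $a_{i-d+2},\dots,a_i$.

For $i<D$, the vector $a_{i+1}$ is not orthogonal to $v_i$, but it is orthogonal to each $v_l$ with $i<l\le i+d-1$. Hence any $d$ or fewer consecutive vectors $v_i$ are independent.

The map sending the $i$th coordinate vector to $v_i$ is therefore onto $\mathbb R^d$. It sends the span of the coordinate vectors numbered $j,\dots,j+d-2$ onto $a_j^\perp$. Thus the $K$ hyperplanes are derived from the three subspaces, and (3.11) follows from Lemma 2.4(iii). □

We now return to convex sets. In the rest of the paper we assume:

**(H)** *The set $C\ne H$ has nonempty interior, and either $C$ is a finite intersection of closed half-spaces or $\dim H<\infty$.*

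**Theorem 3.2.** *Under* (H),
$$E(C)=e\big(\{a^\perp:a\in\mathcal N(C)\}\big).$$
*If this number is finite and $\sigma_2,\dots,\sigma_m<1$, then $W$ has index at most*
$$E_s:=E(C)+\big(1+\sqrt{E(C)}\big)^2s,\tag{3.12}$$
*where $s$ is given by* (1.3).

**Proof.** Write $e$ for the constant of the tangent hyperplanes.

**Step 1: $e\le E(C)$.**

Let $a_1,\dots,a_m\in\mathcal N(C)$ correspond to points $z_1,\dots,z_m$. Put $z_0=0$ and $b_i=z_i+ta_i-z_{i-1}$. The $i$th factor of (1.4) sends $z_{i-1}$ to $z_i$. For $\|v\|\le1$, Lemma 2.3 shows that it sends $z_{i-1}+tv$ to $z_i+tP_{a_i^\perp}v+o(t)$.

The factors are nonexpansive, so the accumulated error is $o(t)$. Apply (1.2) to the points $0$ and $tv$, divide by $t^2$, and let $t\downarrow0$. This gives (1.5) with constant $E(C)$.

**Step 2: Reduction to linear projections.**

Assume $e<\infty$ and put $E'=e+(1+\sqrt e)^2s$. Follow two points through $W$. Let $v_0$ be their initial difference and $v_i$ their difference after the $i$th projection. Put $g_1=0$, and for $i\ge2$ let $g_i$ be the difference of the corresponding values of $\lambda_iA_i$. We claim that
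$$\frac{\|v_0-v_m\|^2}{E'}+\|v_m\|^2\le\|v_0\|^2+\sum_{i=2}^m\Big(\frac{\|g_i\|^2}{\sigma_i}-2\langle g_i,v_{i-1}\rangle\Big).\tag{3.13}$$
Each summand is nonpositive because $A_i$ is $\alpha_i$-ism. So (3.13) implies that $W$ has index at most $E'$.

Let $\mathcal L$ consist of $H$ and all finite intersections of the hyperplanes $a^\perp$, $a\in\mathcal N(C)$. By Lemma 2.4(i), $e(\mathcal L)=e$.

The projection onto a finite intersection of tangent half-spaces is piecewise affine, with linear parts $P_L$, $L\in\mathcal L$. Integration along a segment shows that each of its increments is obtained by applying a convex combination of these $P_L$ to the increment of the argument. By (H) and Lemmas 2.1(ii) and 2.2, $(v_1,\dots,v_m)$ is therefore a limit of solutions of recursions
$$v_i=M_i(v_{i-1}-g_i),\qquad M_i\in\operatorname{conv}\{P_L:L\in\mathcal L\},$$
with the same $v_0$ and $g_i$.

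For fixed $v_0$ and $g_i$, condition (3.13) is closed and convex in $(v_1,\dots,v_m)$. The solution of the recursion is affine in each $M_i$ separately. It thus suffices to prove (3.13) when $M_i=P_{L_i}$, for arbitrary $g_2,\dots,g_m$.

**Step 3: The linear estimate.**

Put
$$n_i=Q_{L_i}(v_{i-1}-g_i),\qquad\nu^2=\sum_i\|n_i\|^2,\qquad\beta=\sum_i\|g_i\|.$$
By Pythagoras' theorem, the right side of (3.13) minus $\|v_m\|^2$ equals
$$\nu^2+\sum_{i\ge2}(\sigma_i^{-1}-1)\|g_i\|^2\ge\nu^2+\beta^2/s.$$

The sequence $(v_i)$ is the sum of the projection orbit of $v_0$ and the projection orbits of the vectors $-g_i$, each started at its own time. The orbit of $-g_i$ has final norm at most $\|g_i\|$, and its sequence of increments has $\ell^2$-norm at most $\|g_i\|$. Hence the increments of the orbit of $v_0$ have $\ell^2$-norm at most $\nu+\beta$. By (1.5),
$$\|v_0-v_m\|\le\sqrt e\,(\nu+\beta)+\beta\le\sqrt{E'}\,(\nu^2+\beta^2/s)^{1/2}.$$
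This proves (3.13).

Constant mappings are $\alpha$-ism for every $\alpha$. For (1.4) we may therefore let $s\downarrow0$, which gives $E(C)\le e$. □

To state the consequence for (1.1), put $\theta=\max\{0,1-1/\sigma_1\}$. For $(x,p)\in C\times H$ define
$$r_1=x-Wp,\qquad r_2=p-T_1x,$$
$$\Phi=(\Phi_1,\Phi_2)=\big((1+\theta)r_1+\theta r_2,\ (1-\theta)r_2-\theta r_1\big).$$

**Theorem 3.3.** *Assume* (H).

(i) *Suppose that $E(C)<\infty$, $\sigma_2,\dots,\sigma_m<1$ and $\theta E_s\le1$. Then $\Omega$ is closed and convex.*

*Suppose also that $S_1,\dots,S_N:C\to C$ are $\kappa$-strict pseudo-contractions and $\Gamma=\Omega\cap\bigcap_iF(S_i)\ne\emptyset$. Let $V_n=\sum_i\eta_i^{(n)}S_i$, where $\sum_i\eta_i^{(n)}=1$ and $\inf_{i,n}\eta_i^{(n)}>0$. Let $f:C\to C$ be a contraction with coefficient $\mu<1$. Choose*
$$0<t_n\to0,\qquad\sum_nt_n=\infty,\qquad0<\tau\le\omega/8,\quad\text{where }\omega=\min\{1-\theta,1-\kappa\}.$$
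*From any $(x_1,p_1)\in C\times H$, define*
$$\begin{cases}x_{n+1}=P_C\big(x_n-\tau\Phi_1(x_n,p_n)-\tau(x_n-V_nx_n)+t_n(f(x_n)-x_n)\big),\\ p_{n+1}=p_n-\tau\Phi_2(x_n,p_n).\end{cases}$$
*Then $x_n$ converges strongly to $\bar x=P_\Gamma f(\bar x)$.*

(ii) *Suppose that $\theta>1/E(C)$, where $1/\infty=0$. Then for some $m$ there are constant mappings $A_2,\dots,A_m$ and an $\alpha_1$-ism mapping $A_1$ for which $\Omega$ is disconnected.*

Constant mappings allow arbitrarily small $s$. Thus the threshold $\theta=1/E(C)$, uniform in $m$, is exact in the limit $s\downarrow0$. We do not claim that (3.12) is optimal for fixed $s>0$.

**Proof.**

**Step 1: $\Phi$ is inverse-strongly monotone.**

Let $q(p,x)=\|p\|^2-\|x\|^2-\theta\|p-x\|^2$. Write $z=(x,p)$, and let $\Delta$ denote differences between two points. Theorem 3.2 and the assumption on $A_1$ give, respectively,
$$q(\Delta p,\Delta x-\Delta r_1)\ge0,\qquad q(\Delta p-\Delta r_2,\Delta x)\le0.$$
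Subtracting and expanding yields
$$2\langle\Delta\Phi,\Delta z\rangle\ge(1+\theta)\|\Delta r_1\|^2+(1-\theta)\|\Delta r_2\|^2=(1-\theta)\|\Delta\Phi_1\|^2+(1+\theta)\|\Delta\Phi_2\|^2.$$
So $\Phi$ is $\frac{1-\theta}2$-ism.

The linear map $(r_1,r_2)\mapsto\Phi$ has determinant one. Hence the zeros of $\Phi$ are the pairs $(x,T_1x)$ with $x\in\Omega$. By Lemma 2.1(iv), $\Omega$ is convex. It is closed because $WT_1$ is continuous. Thus $\Gamma$ is closed and convex, and $\bar x$ exists by Banach's theorem.

**Step 2: Strong convergence.**

We use a viscosity argument in the manner of [18]. Put $\bar z=(\bar x,T_1\bar x)$, $a_n=\|z_n-\bar z\|^2$, $h=f(\bar x)-\bar x$ and
$$R_n^2=\|\Phi z_n\|^2+\sum_i\eta_i^{(n)}\|x_n-S_ix_n\|^2.$$
The vector $g_n=\Phi z_n+(x_n-V_nx_n,0)$ satisfies $2\langle g_n,z_n-\bar z\rangle\ge\omega R_n^2$ and $\|g_n\|^2\le2R_n^2$. Also $\|f(x_n)-x_n\|^2\le2\|h\|^2+8\|x_n-\bar x\|^2$. Since $P_C$ is nonexpansive, expansion gives
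$$a_{n+1}\le a_n-\tfrac{\tau\omega}2R_n^2-2t_n(1-\mu-8t_n)\|x_n-\bar x\|^2+2t_n\langle h,x_n-\bar x\rangle+4t_n^2\|h\|^2.$$

We have $p=T_1x+\theta\Phi_1+(1+\theta)\Phi_2$, and $T_1$ is Lipschitz. So $a_n$ is at most a constant times $\|x_n-\bar x\|^2+R_n^2$. For some $c>0$ and all large $n$, it follows that
$$a_{n+1}\le(1-ct_n)a_n-cR_n^2+2t_n\langle h,x_n-\bar x\rangle+4t_n^2\|h\|^2.\tag{3.14}$$
As $2\|h\|\sqrt{a_n}\le ca_n/2+2\|h\|^2/c$, the sequence $(a_n)$ is bounded.

For each $\delta>0$ there is $M_\delta$ such that $\langle h,x_n-\bar x\rangle\le\delta+M_\delta R_n^2$ for all $n$. Otherwise there would be indices $n_j$ with $R_{n_j}\to0$ and $\langle h,x_{n_j}-\bar x\rangle>\delta$. By Lemma 2.1(iv), a weak cluster point of $(z_{n_j})$ has its first component in $\Gamma$. This contradicts $\bar x=P_\Gamma f(\bar x)$.

Now (3.14) gives $a_{n+1}\le(1-ct_n)a_n+3\delta t_n$ for large $n$. Since $\sum t_n=\infty$, we obtain $\limsup a_n\le3\delta/c$. Letting $\delta\downarrow0$ proves (i).

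**Step 3: Proof of (ii).**

Since $1/\theta<E(C)$, some mapping (1.4) violates (1.2) with $E=1/\theta$ at two points $p,p'$. We may take $b_1=0$ and $m\ge2$. This mapping is then $W$ for suitable constant $A_2,\dots,A_m$.

Put $y=Wp$, $y'=Wp'$, $v=y'-y$ and $g=v-(p'-p)$. The violation says that $\|g\|^2<2\sigma_1\langle g,v\rangle$. In particular, $y\ne y'$. For small $t\in(0,1)$, the vector $w=g-tv$ satisfies
$$\|w\|^2<(2\sigma_1-t)\langle w,v\rangle.$$
Choose a nondecreasing function $\psi:\mathbb R\to\mathbb R$ that equals $0$ near $0$, equals $1$ near $\langle w,v\rangle$, and has Lipschitz constant at most $(2\sigma_1-t)/\|w\|^2$. Define
$$\lambda_1A_1x=y-p+t(x-y)+\psi(\langle w,x-y\rangle)w.$$
The right side is a $2\sigma_1$-Lipschitz gradient of a convex function. By Lemma 2.1(iii), $A_1$ is $\alpha_1$-ism.

We have $T_1y=p$ and $T_1y'=p'$, so $y,y'\in\Omega$. Near each of these points, $WT_1$ is $(1-t)$-Lipschitz. Both are therefore isolated in $\Omega$. □

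The last two results describe when the gain in Theorem 3.3 is positive and how small it can be.

**Corollary 3.4.** *Consider polyhedra satisfying* (H) *with at most $K$ facets.*

(i) *In $\mathbb R^d$, $d\ge2$, the supremum of $E(C)$ is $c_h(K,d)$. For fixed $d$, it lies between positive constant multiples of $K^{2^{d-2}}$ and $K^{2^{d-1}-1}$.*

(ii) *In every Hilbert space, $E(C)\le10^{5K}K^{2^K}$. If $\dim H\ge K\ge3$, the supremum of $E(C)$ is at least $2^{2^{\lfloor(K-3)/4\rfloor}}-1$.*

**Proof.** For distinct unit vectors $a_1,\dots,a_K$, the polyhedron $\{x:\langle a_j,x\rangle\le1\text{ for all }j\}$ has $\mathcal N(C)=\{a_1,\dots,a_K\}$, because only the $j$th constraint is active at $a_j$. So every finite family of hyperplanes occurs in Theorem 3.2.

Products of the projections $P_{a_j^\perp}$ fix the orthogonal complement of the span of the normals. This span has dimension at most $K$, and $e=1$ if its dimension is one. Both statements now follow from Theorem 3.1. □

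Call $\Theta\subset\mathbb R$ *porous* if there is $\varepsilon\in(0,1)$ such that every interval of length $\ell\le1$ contains an open interval of length $\varepsilon\ell$ disjoint from $\Theta$.

**Corollary 3.5.** *Let $C\subset\mathbb R^d$ satisfy* (H).

(i) *If $C$ is semialgebraic, then $E(C)<\infty$ if and only if $C$ is a polyhedron.*

(ii) *If $d=2$, then $E(C)<\infty$ if and only if the set of tangent directions*
$$\Theta=\{\varphi\in\mathbb R:(\cos\varphi,\sin\varphi)\perp a\text{ for some }a\in\mathcal N(C)\}$$
*is porous.*

**Proof.** (i) Polyhedra are covered by Corollary 3.4. If $C$ is not a polyhedron, then $\mathcal N(C)$ is infinite by Lemma 2.2. This set is semialgebraic, so it contains a smooth arc [4]. Choose a Lipschitz curve $a:[0,1]\to\mathcal N(C)$ with $a(1)\ne\pm a(0)$, and a unit vector $x\perp a(0)$ with $\langle x,a(1)\rangle\ne0$.

Project $x$ successively onto $a(j/n)^\perp$, $j=1,\dots,n$. Each step has length $O(1/n)$, so the loss of squared norm is $O(1/n)$. The displacement is at least $|\langle x,a(1)\rangle|$. Hence $E(C)=\infty$ by Theorem 3.2.

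(ii) Let $\Theta$ be porous, and let $x_0,\dots,x_n$ be an orbit of projections onto the lines $a^\perp$, $a\in\mathcal N(C)$. Since $\|x_0-x_1\|^2=\|x_0\|^2-\|x_1\|^2$, it suffices to prove a uniform estimate (1.5) for the orbit starting at $x_1$. We may assume that $\|x_1\|=1$ and $D:=1-\|x_n\|^2<1/2$, since otherwise $\|x_1-x_n\|^2\le8D$.

Choose arguments $\varphi_j\in\Theta$ of $x_j$ with $|\varphi_{j+1}-\varphi_j|<\pi/2$, and put $\ell=\min\{1,|\varphi_n-\varphi_1|\}$. If $\ell>0$, some step crosses a gap of length $\varepsilon\ell$. Thus $D\ge\frac12\sin^2(\varepsilon\ell)\ge\varepsilon^2\ell^2/5$, and
$$\|x_1-x_n\|^2\le(2\ell+D)^2\le(40\varepsilon^{-2}+1)D.$$

Conversely, suppose that $\Theta$ is not porous. For each $n\ge4$ there is an interval of length $\ell\le1$ whose $n$ equal subintervals all meet $\Theta$. Choose one direction in each, start from a unit vector on the first line, and project onto the others in order. The loss of squared norm is at most $4\ell^2/n$, and the displacement is at least $\sin(\ell/2)\ge\ell/4$. Thus $E(C)\ge n/64$ for every $n\ge4$. □
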